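# A Sharp Restricted Isometry Bound for Sparse Solutions with Typical Magnitudes and Small $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $2\le s\le 2k$ we find an explicit number $\Delta(s,k)$ with the following property. If $\delta_s\le\Delta(s,k)-\varepsilon$ and $q\le q_0(\varepsilon)$, then global $\ell_q$ minimization recovers the $k$-sparse vectors on any prescribed support, exactly and stably, apart from a fraction $e^{-c(\varepsilon)k/q}$ of the magnitudes. The constants do not depend on the size of the matrix, and for $s<2k$ no such statement holds above $\Delta(s,k)$. In particular, the condition $\delta_{2k}<1/2$ of Lai and Liu gives this guarantee at sparsity $2k-1$, for $k\ge2$.

## 1 Introduction

Let $\Phi$ be a real $m\times n$ matrix. A vector $x$ is $k$-sparse if the number $\|x\|_0$ of its nonzero entries is at most $k$. We study when such a vector can be found from $b=\Phi x$ by solving
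$$\min\{\|z\|_q^q:\ \Phi z=b\},\qquad 0<q\le1. \tag{1}$$
Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 1** (Candès and Tao [5]). *The restricted isometry constant $\delta_s$ is the least $\delta\ge0$ such that $\big|\|\Phi w\|^2-\|w\|^2\big|\le\delta\|w\|^2$ for every $s$-sparse $w$.*

Our starting point is the following result.

**Theorem 1** (Lai and Liu [10]). *If $\delta_{2k}<1/2$, then for all sufficiently small $q$, problem (1) recovers every $k$-sparse vector, and the recovery is stable in the $\ell_q$ quasi-norm.*

Sun [13] showed that $\delta_{2k}<1$ suffices. Explicit ranges of $q$ were given by Wu and Chen [16] and by Wen, Li and Zhu [15]. Zhang and Li [18] found the optimal bound on $\delta_{2k}$ for each $q$, matching the examples of Davies and Gribonval [7]. Chen and Wan [6] treated the orders between $k$ and $2k$. For $q=1$ all orders are understood.

**Theorem 2** (Cai and Zhang [3, 4], Zhang and Li [17]). *Let $tk\ge2$ be an integer. Problem (1) with $q=1$ recovers every $k$-sparse vector if $\delta_{tk}<t/(4-t)$ and $t<4/3$, or if $\delta_{tk}<\sqrt{(t-1)/t}$ and $t\ge4/3$.*

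Results about all sparse vectors meet a barrier. For $s<2k$ there is a matrix with $\delta_s\le s/(4k-s)$ that maps two $k$-sparse vectors to the same point (see the end of §3). Thus no decoder, and no choice of $q$, can relax $\delta_k<1/3$. Likewise, no decoder can recover all vectors of a sparsity above $3k/2$ from $\delta_{2k}<1/2$.

We show that $\ell_q$ minimization passes this barrier once an exponentially small set of magnitudes is excluded, and we find how far it goes. Supports and signs remain arbitrary. Put $\Delta(2k,k)=1$, and for $2\le s<2k$ put
$$
\Delta(s,k)=\begin{cases}\dfrac{s-1}{2k-1}&\text{if } s(s-k)\le(k-1)(2k-s),\\[2mm] \dfrac{W}{W+2}&\text{otherwise,}\end{cases}
\qquad W=\frac1k\left(\sqrt{\frac{(k-1)s}{2k-s}}+\sqrt{s-k}\right)^2. \tag{2}
$$
This exceeds $s/(4k-s)$ whenever $3\le s<2k$. If $k\to\infty$ and $s/k\to t\le\sqrt2$, it tends to $t/2$, while the barrier is $t/(4-t)$. Our main result is

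**Theorem 3.** *For each $\varepsilon\in(0,1)$ there are $q_0\in(0,1)$ and $c,C>0$, depending only on $\varepsilon$, with the following property. Suppose that $2\le s\le2k$ and*
$$\delta_s\le\Delta(s,k)-\varepsilon .$$
*Then there are sets $E_q$ of $k$-sparse vectors, $0<q\le q_0$, with $E_p\subset E_q$ for $p\le q$, such that:*

*(a) Let $x\in\mathbb R^n$, $|T|\le k$, $x_T\notin E_q$ and $\|\Phi x-b\|\le\nu$. Every minimizer $x^q$ of $\|z\|_q$ subject to $\|\Phi z-b\|\le\nu$ satisfies*
$$\|x-x^q\|_q^q\le C\left(\|x-x_T\|_q^q+k^{1-q/2}\nu^q\right).$$
*In particular, each $k$-sparse $x\notin E_q$ is the unique minimizer of (1) with $b=\Phi x$.*

*(b) For every $k$-sparse $a$, if the $\xi_i$ are independent and uniform on $[1,2]$, then*
$$\mathbb P\big((a_i\xi_i)_{i\le n}\in E_q\big)\le e^{-ck/q}.$$

*(c) If $s=2k$, then $E_q$ is empty.*

Here $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The case $s=2k$ is the known strengthening of Theorem 1 to $\delta_{2k}<1$. The new content is the range $s<2k$, which has the following consequence.

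**Corollary 1.** *Let $k\ge2$ and $\delta_{2k}\le\delta<1/2$. Then (a) and (b) hold at sparsity $2k-1$, with constants depending only on $\delta$. No larger constant can replace $1/2$ for all $k$.*

The threshold and the order $k/q$ of the exponent are both optimal.

**Theorem 4.** *Let $2\le s<2k$.*

*(a) If $\delta>\Delta(s,k)$, there is $\sigma>0$ with the following property. For every $q\in(0,1]$ there is a matrix with $\delta_s\le\delta$, whose size depends on $q$, such that no $x\in[1,1+\sigma]^k\times\{0\}$ minimizes (1) with $b=\Phi x$.*

*(b) Let $\ell$ be an integer with $1\le\ell<k$ and $s<k+\ell$. There is a matrix with $\delta_s\le s/(2k+2\ell-s)$ for which, for every $q\in(0,1]$, a uniform point of $[1,2]^k\times\{0\}$ fails to minimize (1) with probability at least $(1-\ell/k)^{k/q}$.*

For example, if $4$ divides $k$ and $q$ is small, the worst failure probability under $\delta_k\le2/5$ lies between $4^{-k/q}$ and $e^{-ck/q}$.

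The closest earlier work concerns $\ell_0$ minimization. On a fixed support, generic coefficients are almost surely identifiable beyond the worst-case limit; see Tropp [14] and Lai, Li and Mondo [9]. These arguments discard finitely many proper subspaces. The number of subspaces grows with $n$, so they do not yield an exponent $q_0$ or a stability constant independent of $n$. Obtaining this independence is the main task here. For Gaussian matrices, the advantage of $q<1$ on random signals was studied by message passing and the replica method in [19]. Perturbing an arbitrary input, as in (b), follows the smoothed analysis of Spielman and Teng [12].

Section 2 contains three preliminary lemmas. The theorems are proved in §3, and §4 collects some remarks.

## 2 Preliminary Results

We first identify $\Delta$ as the value of an extremal problem. Let $2\le s<2k$ and $N\ge s$. Divide the coordinates of $\mathbb R^{Nk}$ into $N$ groups of size $k$, and let $\bar w_g$ be the sum of the entries of $w$ in group $g$. For $\gamma\ge0$ consider the positive semidefinite form
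$$G_\gamma(w)=\|w\|^2-\frac1k\sum_g\bar w_g^2+\frac\gamma k\Big(\sum_g\bar w_g\Big)^2 .$$

**Lemma 1.** *The least $\delta$ for which some $\alpha>0$ and $\gamma\ge0$ satisfy*
$$\big|\alpha G_\gamma(w)-\|w\|^2\big|\le\delta\|w\|^2\quad\text{for all $s$-sparse }w$$
*is $\Delta(s,k)$. It is attained with $\alpha$ and $\gamma\le1/2$ independent of $N$. Moreover $\Delta(s,k)\le(s-1)/(2k-1)$, and $\Delta(s,k)>s/(4k-s)$ if $s\ge3$.*

**Proof.** Let $\lambda(\gamma)$ and $\Lambda(\gamma)$ be the minimum and maximum of $G_\gamma$ over $s$-sparse unit vectors. We must show that the minimum of $\Lambda/\lambda$ is $(1+\Delta)/(1-\Delta)$. Put
$$t=\frac sk,\qquad\tau=\frac1k,\qquad f(\gamma)=1-\tau+\gamma t,\qquad\kappa=\frac{f(1/2)}{1-t/2}=\frac{2k+s-2}{2k-s}.$$
The ratio $\kappa$ corresponds to $\delta=(s-1)/(2k-1)$.

An $s$-sparse unit vector satisfies $\sum\bar w_g^2\ge(\sum\bar w_g)^2/s$ and $(\sum\bar w_g)^2\le s$. Equal entries in $s$ different groups give the value $f$. Hence
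$$f\le\Lambda\le\max\{1,f\},\qquad\text{and }\Lambda=f\text{ if }\gamma s\ge1. \tag{3}$$
Let $X$ and $-Y$ be the sums of the positive and of the negative $\bar w_g$. Then
$$\sum\bar w_g^2-\tfrac12\Big(\sum\bar w_g\Big)^2\le X^2+Y^2-\tfrac12(X-Y)^2=\tfrac12(X+Y)^2\le s/2.$$
Thus $\lambda(1/2)\ge1-t/2$, and $\Lambda/\lambda\le\kappa$ at $\gamma=1/2$.

*Case 1: $\gamma\ge1/2$.* Take $\lceil s/2\rceil$ entries $s^{-1/2}$ in one group and $\lfloor s/2\rfloor$ entries $-s^{-1/2}$ in another. This gives $\lambda\le1-t/2+(\gamma-1/2)t/s^2$. Since $f=f(1/2)+(\gamma-1/2)t$ and $\kappa\le2s-1\le s^2$, we get $f\ge\kappa\lambda$.

*Case 2: $\gamma\le1/2$ and $s\le k$.* Taking $s$ equal entries in one group gives $\lambda\le1-t+\gamma t$. Hence $f/\lambda\ge1+(t-\tau)/(1-t+\gamma t)\ge\kappa$.

*Case 3: $\gamma\le1/2$ and $s>k$.* As $\lambda(0)=0$, assume $\gamma>0$. Take the normalized indicators of one whole group and of $s-k$ coordinates of another. On their span, $G_\gamma$ has the matrix
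$$\begin{pmatrix}\gamma&\gamma\sqrt{t-1}\\ \gamma\sqrt{t-1}&2-t+\gamma(t-1)\end{pmatrix}.$$
Its smaller eigenvalue $\mu$ runs over $(0,1-t/2]$ as $\gamma$ runs over $(0,1/2]$. The characteristic equation reads
$$\frac1\gamma=\frac1\mu-\frac{t-1}{2-t-\mu}. \tag{4}$$

We claim that $\lambda=\mu$. Let $\beta=1-\mu\ge t/2$, and let an $s$-sparse $w$ have $kp_g$ nonzero entries in group $g$. Summing over the groups with $p_g>0$, we have
$$k\big(G_\gamma(w)-\mu\|w\|^2\big)\ge\sum_g(\beta/p_g-1)\bar w_g^2+\gamma\Big(\sum_g\bar w_g\Big)^2. \tag{5}$$
The right side is nonnegative if all $p_g\le\beta$. Otherwise, say, $p_1>\beta$, and the other $p_g$ sum to at most $t-p_1<\beta$. The function
$$\frac p{p-\beta}-\frac{t-p}{\beta-t+p}=2+\frac{\beta(2\beta-t)}{(p-\beta)(p+\beta-t)}$$
is nonincreasing on $(\beta,1]$, and it equals $1/\gamma$ at $p=1$ by (4). Therefore
$$\frac1\gamma+\sum_{g\ne1}\frac{p_g}{\beta-p_g}\le\frac1\gamma+\frac{t-p_1}{\beta-t+p_1}\le\frac{p_1}{p_1-\beta}.$$
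The Cauchy–Schwarz inequality, applied to $\bar w_1=\sum_g\bar w_g-\sum_{g\ne1}\bar w_g$, now gives
$$\bar w_1^2\le\frac{p_1}{p_1-\beta}\Big[\gamma\Big(\sum_g\bar w_g\Big)^2+\sum_{g\ne1}(\beta/p_g-1)\bar w_g^2\Big].$$
So the right side of (5) is again nonnegative, and the claim follows.

Set $u=t\mu/(2-t)\in(0,t/2]$, $A=\sqrt{(1-\tau)t/(2-t)}$ and $B=\sqrt{t-1}$. By (4),
$$\frac{\gamma t}\mu=1+\frac{B^2}{1-u},\qquad\frac f\mu=1+\frac{A^2}u+\frac{B^2}{1-u}.$$
The last expression is convex on $(0,1)$. It equals $\kappa$ at $u=t/2$, and its minimum is $1+(A+B)^2=1+W$, attained at $u_*=A/(A+B)$. The condition $u_*\ge t/2$ is equivalent to $t(t-1)\le(1-\tau)(2-t)$, which is the first case of (2). In that case the minimum of $\Lambda/\lambda$ is $\kappa$.

If $u_*<t/2$, then $1+W<\kappa$. By (3), it remains to check that $\gamma s\ge1$ at $u_*$. With $j=2k-s$ we have $\gamma s=j(u_*+AB)/t$.

- Suppose $j\ge2$. Since $A\ge B$, we have $u_*\ge1/2$. Since $u_*<t/2$, we have $AB>1-\tau\ge1/2$. Hence $\gamma s>1$.
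- Suppose $j=1$. Then $u_*=\sqrt s/(\sqrt s+1)$ and $AB=\sqrt s\,(s-1)/(s+1)$. Their sum is $3/2=t$ for $s=3$, and exceeds $2$ for $s\ge5$.

Finally, $\delta=s/(4k-s)$ corresponds to the ratio $1/(1-t/2)$. For $s\ge3$ the minimal ratio is larger: in the first case of (2) we have $f(1/2)>1$, and in the second we have $f\ge1$ and $\mu<1-t/2$. ∎

The next estimate is a slight refinement of an inequality of Cai and Zhang [3].

**Lemma 2.** *If $2\le s\le N$, then $\delta_N\le\delta_s\,(2N-s-1)/(s-1)$.*

**Proof.** Let $H=\Phi^T\Phi-I$, let $w$ be an $N$-sparse unit vector, and put $D=\sum H_{ii}w_i^2$. Then $|D|\le\delta_s$. Split $w$ into $N$ vectors with disjoint supports of size at most one, and let $w'$ be the sum of $s$ of them chosen at random. The inequality $|\mathbb E\,w'^THw'|\le\delta_s s/N$ becomes
$$|(N-s)D+(s-1)w^THw|\le(N-1)\delta_s,$$
which gives the result. ∎

The last lemma of this section says that very sparse combinations of columns fill little volume, however many columns there are. We use Urysohn's inequality [11, Chapter 1]: if a compact convex set in $\mathbb R^d$ has a support function with mean $M$ on the unit sphere, then its volume is at most that of a ball of radius $M$.

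**Lemma 3.** *There is a function $\psi$ on $(0,1]$, with $\psi(\zeta)\to0$ as $\zeta\to0$, such that the following holds. Let $V\subset\mathbb R^m$ be a subspace of dimension $d\ge1$, with orthogonal projection $P$ and unit ball $B$. Suppose that $\|\Phi w\|^2\le2\|w\|^2$ for all $d$-sparse $w$, and let*
$$H_\zeta=\operatorname{conv}\{P\Phi w:\ \|w\|\le1,\ \|w\|_0\le\zeta d\}.$$
*Then $\operatorname{vol}(H_\zeta+\theta B)\le(\psi(\zeta)+\theta)^d\operatorname{vol}(B)$ for all $\theta\ge0$.*

**Proof.** Let $\varphi_i$ be the columns of $\Phi$, let $v$ be uniform on $B$, and put
$$F_i(\lambda)=\mathbb P\big(|\langle v,\varphi_i\rangle|>2\lambda/\sqrt d\,\big).$$
Any $d$ of the numbers $\langle v,\varphi_i\rangle^2$ sum to at most $2$. So fewer than $d$ of them exceed $4/d$, and $\sum_iF_i(1)\le d$. Also $\mathbb E\langle v,\varphi_i\rangle^2\le2/d$, so $F_i(1)\le1/2$.

A coordinate of $v$ has density proportional to $(1-y^2)^{(d-1)/2}$ on $[-1,1]$. This density is log-concave, hence so is its tail function. Thus, if $P\varphi_i\ne0$, then $F_i$ is log-concave on $[0,\infty)$ with $F_i(0)=1$. For every $i$ it follows that
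$$F_i(\lambda)\le F_i(1)^\lambda\le2^{1-\lambda}F_i(1)\qquad(\lambda\ge1).$$

Let $h$ be the support function of $H_\zeta$. Then $h(v)^2$ is the largest sum of at most $\zeta d$ of the numbers $\langle v,\varphi_i\rangle^2$. Consequently
$$\mathbb E\,h(v)^2\le4\sqrt\zeta+\sum_i\mathbb E\Big(\langle v,\varphi_i\rangle^2-\frac4{d\sqrt\zeta}\Big)_+\le4\sqrt\zeta+16\int_{\zeta^{-1/4}}^\infty\lambda2^{-\lambda}\,d\lambda.$$
Define $\psi(\zeta)$ as twice the square root of the right side. The spherical mean of $h$ is $(1+1/d)\,\mathbb E\,h(v)\le\psi(\zeta)$, and Urysohn's inequality finishes the proof. ∎

## 3 Main Results and Proofs

We first fix the parameters. As a function of $(t,\tau)=(s/k,1/k)$, the expression (2) extends continuously to $[0,2]\times[0,1/2]$. Indeed, its two formulas agree when $u_*=t/2$, and the second tends to $1$ as $t\to2$. By uniform continuity there is $\eta=\eta(\varepsilon)\in(0,\varepsilon/16]$ such that, with
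$$K=\lfloor(1+\eta)k\rfloor,$$
we have
$$\Delta(s,K)\ge\Delta(s,k)-\varepsilon/2\qquad\text{whenever }2\le s<2k. \tag{6}$$

Until the end of the proof of Theorem 3 we assume its hypothesis. Put $r=\lfloor s/2\rfloor$ and $d=k+r-K$. Since $\varepsilon\le\Delta(s,k)\le(s-1)/(2k-1)$, we have $r\ge\varepsilon k/2$. Hence
$$\varepsilon k/4\le d\le k,\qquad K\le2k.$$
Lemma 2 gives $\delta_{k+r}\le\delta_s(2k-1)/(s-1)\le1-\varepsilon$. Therefore
$$\varepsilon\|w\|^2\le\|\Phi w\|^2\le2\|w\|^2\qquad\text{for all $(K+d)$-sparse }w. \tag{7}$$

For a $k$-sparse vector $x$, define the condition number
$$R(x)=\sup\left\{\frac{\|z-x\|}{\|\Phi(z-x)\|}:\ \|z\|_0\le K,\ z\ne x\right\}\in(0,\infty].$$
Lemmas 4–7 show that $R(x)$ is rarely large. In these four lemmas we assume $s<2k$. Lemma 8 shows that a bound on $R(x)$ implies recovery.

**Lemma 4.** *Every random $K$-sparse vector $v$ with finitely many values satisfies*
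$$\eta\,\mathbb E\|v\|^2\le\|\mathbb Ev\|^2+\mathbb E\|\Phi(v-\mathbb Ev)\|^2 .$$

**Proof.** Suppose not, and normalize so that $\mathbb E\|v\|^2=1$. Then $e_1=\|\mathbb Ev\|^2$ and $e_2=\mathbb E\|\Phi(v-\mathbb Ev)\|^2$ are both less than $\eta$.

Take $s$ independent copies of $v$. Split the $g$th copy into $K$ vectors with disjoint supports of size at most one. Label them $v_{g,1},\dots,v_{g,K}$ in a uniformly random order, independently for each $g$. Put
$$\alpha=\tfrac K2\,\mathbb E\|\Phi(v_{1,1}-v_{1,2})\|^2\ge1-\delta_s>0,\qquad\gamma=\mathbb E\|\Phi v\|^2/\alpha .$$
Exchangeability within a copy and independence between copies give
$$K\,\mathbb E\langle\Phi v_{g,i},\Phi v_{g',i'}\rangle=\begin{cases}\alpha\mathbf 1_{i=i'}+\alpha(\gamma-1)/K,&g=g',\\ (\alpha\gamma-e_2)/K,&g\ne g'.\end{cases}$$

Let $w\in\mathbb R^{sK}$ be an $s$-sparse unit vector. Then $X=\sqrt K\sum w_{g,i}v_{g,i}$ is always $s$-sparse. With $G_\gamma$ formed from $s$ groups of size $K$, we obtain
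$$\mathbb E\|X\|^2=1+e_1\beta,\qquad\mathbb E\|\Phi X\|^2=\alpha G_\gamma(w)-e_2\beta,\qquad\text{where }\beta=\frac1K\sum_{g\ne g'}\bar w_g\bar w_{g'}.$$
Here $|\beta|\le s/K\le2$. Applying Definition 1 to $X$ yields $|\alpha G_\gamma(w)-1|\le\delta_s+6\eta$. By Lemma 1,
$$\Delta(s,K)\le\delta_s+6\eta<\Delta(s,k)-\varepsilon/2,$$
contrary to (6). ∎

We use this to cover the sparse approximate solutions of a linear system. Lists of such solutions were studied under coherence conditions, in analogy with the Johnson bound, by Abo Khamis, Gilbert, Ngo and Rudra [1]. The choice of a maximal common core below is the usual one in sunflower arguments [2, 8].

**Lemma 5.** *Let $y\in\mathbb R^m$, $\rho>0$ and $D=3/\sqrt\eta$. The set of $K$-sparse $z$ with $\|\Phi z-y\|\le\rho$ is covered by at most $(2/\eta)^K$ closed balls of radius $D\rho$ with $K$-sparse centers.*

**Proof.** It suffices to bound the size of a finite nonempty subset $\mathcal F$ whose points are more than $D\rho$ apart, since a maximal such subset supplies the centers. Put $p=\eta/2$ and $\mathcal F_A=\{z\in\mathcal F:A\subset\operatorname{supp}z\}$. Choose $A$ maximal under inclusion with $|\mathcal F_A|\ge p^{|A|}|\mathcal F|$. The empty set qualifies, and $|A|\le K$.

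Let $z$ be uniform on $\mathcal F_A$, and let $v=z-\mathbb Ez_A$. This vector is $K$-sparse, because $A\subset\operatorname{supp}z$. By maximality, $\mathbb P(z_i\ne0)<p$ for $i\notin A$. The Cauchy–Schwarz inequality gives
$$\|\mathbb Ev\|^2=\sum_{i\notin A}(\mathbb Ez_i)^2\le p\,\mathbb E\|v\|^2 .$$
Also $\mathbb E\|\Phi(v-\mathbb Ev)\|^2\le\mathbb E\|\Phi z-y\|^2\le\rho^2$. By Lemma 4, $\mathbb E\|v\|^2\le2\rho^2/\eta$.

For an independent copy $z'$ we get $\mathbb E\|z-z'\|^2\le4\rho^2/\eta$. If $|\mathcal F_A|\ge2$, separation would make this expectation at least $D^2\rho^2/2=4.5\rho^2/\eta$. Hence $|\mathcal F_A|=1$, and $|\mathcal F|\le p^{-K}$. ∎

The next lemma is the central step. We gain a fixed factor in volume at almost every scale, as in dimension estimates for porous sets. For an index set $U$, identify $\mathbb R^U$ with the vectors supported in $U$. Call $z$ *admissible for $U$* if it is $K$-sparse and $|U\setminus\operatorname{supp}z|\ge d$.

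**Lemma 6.** *There are $c_1,C_1>0$, depending only on $\varepsilon$, with the following property. Let $|U|\le k$, let $Q\subset\mathbb R^U$ be an axis-parallel unit cube, and let $y\in\mathbb R^m$ and $0<\omega\le1$. Then the set*
$$X_\omega=\{x\in Q:\ \|\Phi(z-x)-y\|\le\sqrt k\,\omega\text{ for some $z$ admissible for $U$}\}$$
*has volume at most $(C_1\omega^{c_1})^k$.*

**Proof.** Let $\sigma\le1/24$ be the reciprocal of an integer, and put
$$\zeta=4D^2\sigma^2/\varepsilon,\qquad\chi=9\big(D\psi(\zeta)+6\sigma\big)/\varepsilon .$$
Fix $\sigma=\sigma(\varepsilon)$ so small that $\zeta\le1$ and $\chi^{\varepsilon/4}\le\eta^2/128$.

For $j\ge0$, partition $Q$ into cubes of side $\sigma^j$, which we call cubes of level $j$. Let $Z_j$ be the union of the cubes of level $j+1$ that contain a point $x'$ with
$$\|\Phi(z-x')-y\|\le4\sqrt k\,\sigma^{j+1} \tag{8}$$
for some admissible $z$ whose nonzero entries all exceed $\sigma^{j-1}$ in modulus.

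*Step 1: $Z_j$ fills at most a fraction $4^{-k}$ of each cube $Q'$ of level $j$.* Let $\rho=\sqrt k\,\sigma^j$, and let $x_0$ be the center of $Q'$. For $x\in Z_j\cap Q'$, take the vector $z$ from (8). By (7),
$$\|\Phi(z-x)-y\|\le6\sigma\rho,\qquad\|\Phi z-(\Phi x_0+y)\|\le6\sigma\rho+\rho/\sqrt2\le\rho .$$
By Lemma 5, $z$ lies within $D\rho$ of one of at most $(2/\eta)^K$ centers, which do not depend on $x\in Q'$. Let $A$ be the intersection of $\operatorname{supp}z$ with the support of that center, and put $w=z-z_A$. Then $\|w\|\le D\rho$. Since the nonzero entries of $w$ exceed $\sigma^{j-1}$ in modulus,
$$\|w\|_0\le D^2\sigma^2k\le\zeta d .$$
Choose $J\subset U\setminus\operatorname{supp}z$ with $|J|=d$. As $x$ varies in $Z_j\cap Q'$, at most $(4/\eta)^K2^k\le(32/\eta^2)^k$ pairs $(A,J)$ occur.

Fix one pair. The sets $A$ and $J$ are disjoint, and $|A\cup J|\le K+d$. Let $V$ be the orthogonal complement of $\Phi(\mathbb R^A)$ in $\Phi(\mathbb R^{A\cup J})$, with projection $P$ and unit ball $B$. By (7), $\dim V=d$ and
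$$\|P\Phi v\|=\operatorname{dist}\big(\Phi v,\Phi(\mathbb R^A)\big)\ge\sqrt\varepsilon\,\|v\|\qquad(v\in\mathbb R^J).$$
Since $P\Phi z_A=0$, every $x$ that produces this pair satisfies
$$P\Phi x_J+P(\Phi x_{U\setminus J}+y)\in\rho\,(DH_\zeta+6\sigma B). \tag{9}$$
Recall that $\operatorname{vol}(B)\le(2\pi e/d)^{d/2}$ and $k/d\le4/\varepsilon$. By Lemma 3, for fixed $x_{U\setminus J}$ the vectors $x_J$ satisfying (9) have volume at most
$$\left(\frac{\rho\,(D\psi(\zeta)+6\sigma)}{\sqrt\varepsilon}\sqrt{\frac{2\pi e}d}\right)^d\le(\chi\sigma^j)^d .$$
By Fubini's theorem, (9) holds on at most a fraction $\chi^d\le(\eta^2/128)^k$ of $Q'$. Summing over the pairs proves Step 1.

Each $Z_j$ is a union of cubes of level $j+1$. Induction on the largest element of a finite set $I$ of levels therefore gives
$$\operatorname{vol}\Big(\bigcap_{j\in I}Z_j\Big)\le4^{-k|I|}. \tag{10}$$

*Step 2: a point of $X_\omega$ lies in almost all of the $Z_j$.* Put $L=\lfloor\log\omega/\log\sigma\rfloor$ and $M=4\sigma^{-4}$. Let $x\in X_\omega$, with corresponding vector $z$. For $0\le j<L$ let
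$$n_j=\#\{i:\ \sigma^{j+1}<|z_i|\le\sigma^{j-1}\}.$$
Since $\sum n_j\le2K\le4k$, we have $n_j\le\sigma^4k$ for all but at most $M$ values of $j$.

For such a $j$, delete from $z$ all entries of modulus at most $\sigma^{j-1}$. The resulting vector is admissible, and the deleted part has squared norm at most
$$\sigma^4k\,\sigma^{2j-2}+2k\sigma^{2j+2}=3k\sigma^{2j+2}.$$
By (7) and $\omega\le\sigma^{j+1}$, the new residual is at most $(1+\sqrt6)\sqrt k\,\sigma^{j+1}$. Thus (8) holds with $x'=x$, and $x\in Z_j$.

Summing (10) over the sets $I\subset\{0,\dots,L-1\}$ with $|I|\ge L-M$, we find
$$\operatorname{vol}(X_\omega)\le2^L4^{-k(L-M)}\le(4^M2^{-L})^k .$$
This proves the lemma with $c_1=\log2/\log(1/\sigma)$ and $C_1=2\cdot4^M$. ∎

We next pass from cubes to signals whose entries may have very different sizes. Put $\theta=\sqrt\varepsilon/10$.

**Lemma 7.** *Let $x=(a_i\xi_i)_i$ be as in Theorem 3(b). For $R\ge1/\theta$,*
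$$\mathbb P(R(x)>R)\le\big(4C_1(\theta R)^{-c_1}\big)^k .$$

**Proof.** Suppose $R(x)>R$. There are a $K$-sparse $z$ and $\rho>0$ with $\|z-x\|=\sqrt k\rho$ and $\|\Phi(z-x)\|\le\sqrt k\rho/R$. Let $U=\{i:|a_i|\ge\theta\rho\}$. Then $\|x-x_U\|\le2\theta\sqrt k\rho$, so
$$\|z-x_U\|\ge0.8\sqrt k\rho,\qquad\|\Phi(z-x_U)\|\le(1+2\sqrt2)\theta\sqrt k\rho\le0.4\sqrt{\varepsilon k}\,\rho .$$
By (7), $z-x_U$ is not $(K+d)$-sparse. Hence $U$ is nonempty and $z$ is admissible for $U$. With $\beta=\min_{i\in U}|a_i|\ge\theta\rho$, we have $U=\{i:|a_i|\ge\beta\}$ and
$$\|\Phi(z-x)\|\le\sqrt k\,\beta/(\theta R). \tag{11}$$

The vector $a$ allows at most $k$ pairs $(U,\beta)$. Fix one, and condition on $x-x_U$. The vector $x_U/\beta$ is uniform on a box with all sides at least $1$. This box can be covered by unit cubes whose total volume is at most $2^k$ times its own. Apply Lemma 6 to each cube, with $y=\Phi(x-x_U)/\beta$ and $\omega=1/(\theta R)$. The probability that some admissible $z$ satisfies (11) is at most $2^k(C_1\omega^{c_1})^k$. Summing over the pairs and using $k\le2^k$ completes the proof. ∎

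We now allow $s=2k$ again. Choose $c_0>0$ and $q_0\in(0,1)$, depending only on $\varepsilon$, such that
$$e^{2c_0}(2^{q_0}+\eta/4)\le1+\eta,\qquad e^{c_0/q_0}\ge\max\{14,1/\theta\}. \tag{12}$$

**Lemma 8.** *Let $q\le q_0$, and let $x$ be $k$-sparse with $R(x)\le e^{c_0/q}$. Then for every $h\in\mathbb R^n$,*
$$\|h\|_q^q\le\frac9\eta\Big(\|x+h\|_q^q-\|x\|_q^q\Big)_++4k^{1-q/2}\|\Phi h\|^q .$$

**Proof.** Put $T=\operatorname{supp}x$, $z=x+h$, $\Gamma=\|z\|_q^q-\|x\|_q^q$ and $\rho=\|h_T\|/\sqrt k$. The triangle inequality for $\|\cdot\|_q^q$ and Hölder's inequality give
$$\|h\|_q^q\le\Gamma+2\|h_T\|_q^q\le\Gamma+2k\rho^q. \tag{13}$$
This proves the lemma if $\rho=0$ or $\Gamma\ge\eta k\rho^q/4$. Assume that neither holds, and let $u=\rho e^{-2c_0/q}$.

For $i\in T$ we have
$$|z_i|^q-|x_i|^q\ge\min\{|z_i|,u\}^q-(u+|h_i|)^q .$$
Indeed, if $|z_i|\le u$, then $|x_i|\le u+|h_i|$. If $|z_i|>u$, concavity gives $|x_i|^q-|z_i|^q\le(u+|h_i|)^q-u^q$. Summing over $T$, adding the coordinates outside $T$ and using Jensen's inequality, we get
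$$\sum_i\min\{|z_i|,u\}^q\le\Gamma+k(u+\rho)^q\le k\rho^q(\eta/4+2^q)\le(1+\eta)ku^q .$$

Write $z=z'+z''$, where $z'$ keeps the entries of modulus greater than $u$. The last display shows that $z'$ is $K$-sparse and that $\|z''\|_1\le2ku$. As $\|z''\|_\infty\le u$, we have $\|z''\|\le2\sqrt k\,u$. Split $z''$ into blocks of $k$ entries in decreasing order of modulus. By (7),
$$\|\Phi z''\|\le\sqrt2\big(\sqrt k\,u+\|z''\|_1/\sqrt k\big)\le5\sqrt k\,u .$$
The definition of $R(x)$ now yields
$$\sqrt k(\rho-2u)\le\|z'-x\|\le e^{c_0/q}\big(\|\Phi h\|+5\sqrt k\,u\big).$$
Since $u\le e^{c_0/q}u\le\rho/14$, it follows that $\sqrt k\rho\le2e^{c_0/q}\|\Phi h\|$. By (12), $k\rho^q\le2k^{1-q/2}\|\Phi h\|^q$. Substituting this in (13) proves the lemma. ∎

**Proof of Theorem 3.** Define
$$E_q=\{x:\ \|x\|_0\le k,\ R(x)>e^{c_0/q}\}.$$
These sets are nested, and they are relatively open in the set of $k$-sparse vectors.

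For (a), put $h=x^q-x$. Then $\|\Phi h\|\le2\nu$. Since $\|x^q\|_q\le\|x\|_q$,
$$\|x_T+h\|_q^q\le\|x^q\|_q^q+\|x-x_T\|_q^q\le\|x_T\|_q^q+2\|x-x_T\|_q^q .$$
Lemma 8, applied to $x_T$, gives (a) with $C=18/\eta$.

If $s=2k$, Lemma 2 gives
$$\delta_{k+K}\le(1-\varepsilon)\frac{2K-1}{2k-1}\le(1-\varepsilon)(1+2\eta)\le1-\varepsilon/2 .$$
Thus $R(x)\le\sqrt{2/\varepsilon}\le e^{c_0/q}$ for every $k$-sparse $x$. This proves (c), and also (b) in this case.

If $s<2k$, Lemma 7 bounds the probability in (b) by $\big(4C_1\theta^{-c_1}e^{-c_0c_1/q}\big)^k$. After decreasing $q_0$ in terms of $\varepsilon$, this is at most $e^{-ck/q}$ with $c=c_0c_1/2$. ∎

**Proof of Theorem 4.** (a) Take the optimal $\alpha$ and $\gamma\le1/2$ from Lemma 1. Let $\sigma\in(0,1/2]$, to be fixed below. Given $q$, choose $\omega>0$ with $\omega^q+(1-\sigma)^q<1$. Choose points $x^{(2)},\dots,x^{(N)}$ of $[1,1+\sigma]^k$, with $N\ge s$, that form an $\omega$-net of this box in the maximum norm. Regard them as vectors of $\mathbb R^{Nk}$ supported in the first group.

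Let $\Psi$ be a matrix with $\|\Psi w\|^2=\alpha G_\gamma(w)$, and let $\mathbf 1_g$ be the indicator of group $g$. Then $\delta_s(\Psi)\le\Delta(s,k)$. Also $\Psi\mathbf 1_g=\Psi\mathbf 1_1$, because $G_\gamma(\mathbf 1_g-\mathbf 1_1)=0$. Define
$$y_g=\Psi\Big(\frac{x^{(g)}}{1-\sigma}-\mathbf 1_1\Big),\qquad\Phi w=\Psi w+\frac1k\sum_{g\ge2}\bar w_g\,y_g .$$
On vectors supported in one group, $G_\gamma(w)\le\|w\|^2$. Hence $\|y_g\|\le4\sigma\sqrt{\alpha k}$, and
$$\|(\Phi-\Psi)w\|\le4\sigma\sqrt{2\alpha}\,\|w\|\qquad\text{for all $s$-sparse }w .$$
So we can fix $\sigma$, depending on $s,k,\delta$ but not on $q$ or $N$, such that $\delta_s(\Phi)\le\delta$.

By construction, $(1-\sigma)\Phi\mathbf 1_g=\Phi x^{(g)}$ for $g\ge2$. Given $x$ in the box, choose $g$ with $\|x-x^{(g)}\|_\infty\le\omega$, and put $z=x-x^{(g)}+(1-\sigma)\mathbf 1_g$. Then $\Phi z=\Phi x$ and
$$\|z\|_q^q\le k\omega^q+k(1-\sigma)^q<k\le\|x\|_q^q .$$

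(b) We use a scaled projection with a one-dimensional kernel, as in [3, 7]. Let $n=k+\ell$ and $\delta=s/(2n-s)$. Take $\Phi$ with
$$\Phi^T\Phi=(1+\delta)(I-\mathbf 1\mathbf 1^T/n).$$
Since $(1+\delta)(1-s/n)=1-\delta$, we have $\delta_s\le\delta$. Put $\omega=(1-\ell/k)^{1/q}$. Every $x\in[1,1+\omega)^k\times\{0\}$ satisfies $\Phi(x-\mathbf 1)=\Phi x$ and
$$\|x-\mathbf 1\|_q^q<k\omega^q+\ell=k\le\|x\|_q^q .$$
This set has probability $\omega^k$. ∎

With $\ell=k$, the last matrix has $\delta_s\le s/(4k-s)$ and a $2k$-sparse null vector. This is the barrier mentioned in §1.

**Proof of Corollary 1.** For $k\ge2$ we have $2k\le(2k-2)^2$. So the first case of (2) applies, and
$$\Delta(2k,2k-1)=\frac{2k-1}{4k-3}>\frac12 .$$
Apply Theorem 3 with $\varepsilon=1/2-\delta$. Since $\Delta(2k,2k-1)\to1/2$, Theorem 4(a) excludes every larger constant. ∎

## 4 Remarks

**Remark 4.1.** The bound in Theorem 3(b) passes to mixtures over $a$. An even density that is nonincreasing on $(0,\infty)$ is a mixture of uniform densities on centered intervals. Each of these is in turn a mixture of uniform densities on intervals with endpoints $a$ and $2a$. So (b) holds, with the same constants, for independent entries with such densities on any support of size at most $k$. This includes centered Gaussian entries with arbitrary variances.

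**Remark 4.2.** Very little randomness is needed. If the $\xi_i$ are uniform on $[1,1+\sigma]$ with $\sigma\le1$, the bound in (b) becomes $\sigma^{-k}e^{-ck/q}$. A relative perturbation of size $e^{-c/(2q)}$ therefore makes any $k$-sparse vector recoverable with probability at least $1-e^{-ck/(2q)}$. There is no such effect for $q=1$, where exact recovery depends only on the support and the signs.

**Remark 4.3.** The threshold is sharp in the following sense. Fix $2\le s<2k$ and $\delta$, and take the supremum of the failure probability in the model of Theorem 3(b), over all $a$ and all matrices with $\delta_s\le\delta$. As $q\to0$, this supremum tends to zero if $\delta<\Delta(s,k)$, and it stays bounded away from zero if $\delta>\Delta(s,k)$. We do not decide the case $\delta=\Delta(s,k)$. Theorem 4 does not exclude weaker guarantees above the threshold, such as an exponent depending on $n$, or a failure probability for Gaussian signals that tends to zero only as $k\to\infty$.

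**Remark 4.4.** Like Theorem 1, our results concern global minimizers and give no algorithm for finding them. We have not optimized $q_0$, $c$ or $C$, and the value of $q_0$ supplied by the proof is very small.
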